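\documentclass[final]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EDF}{\mathrm{EDF}}

\begin{document}

\title{On the Extra Capacity That Replaces Clairvoyance\\
for Deferrable Unit Jobs in Green Data Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much larger must a green data center be for an online scheduler to earn what a clairvoyant scheduler earns in the original one? We answer this question exactly for deferrable unit jobs with deadlines. Energy prices and the green supply are known up to the jobs' deadlines, and the scheduler may randomize against an oblivious adversary. Let the energy prices be $0=c_0<\dots<c_{K-1}$, and let each job pay $c_K>c_{K-1}$. The clairvoyant net profit can be matched in expectation on every input if and only if the capacity at each price $c_i$ is multiplied by at least
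\[
\Delta_i=\sum_{k=i}^{K-1}\frac{c_{k+1}-c_k}{c_{k+1}-c_i}.
\]
For the prices used by Wang, Zhang and Li, the smallest uniform factor is about $1.56$. With a uniform factor $\alpha\ge1$, the best competitive ratio achievable on all tariffs is $1+\Theta(e^{-\alpha})$, and it is at most $e/2$ with no extra capacity. When machines are unlimited and only the green energy is multiplied, we determine the exact trade-off between the factor and the competitive ratio of the electricity bill.
\end{abstract}


\section{Introduction}

A \emph{green data center} draws on free renewable energy and on grid (``brown'') energy, whose price depends on the hour. Its \emph{net profit} is the revenue from completed jobs minus the electricity bill. Wang, Zhang and Li~\cite{WZL14} studied the online maximization of net profit under the name GDC-RM, and identified its central dilemma. A job that runs now may pay too much for energy. A job that waits for cheap energy may crowd out a job that has not yet arrived.

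Their response is to randomize between the two choices and accept a loss. An operator can also respond by installing more machines and more solar panels. Waiting then becomes safer, because the cheap hours have room for late arrivals. This leads to our question: \emph{How much extra capacity makes knowledge of future jobs unnecessary?}

For deferrable unit jobs and a known energy forecast, the answer is a closed formula in the prices (Theorem~\ref{thm:main}). Each price has its own threshold. One algorithm meets all the thresholds at once, and a shortage at one price cannot be repaired by any surplus at the others. In the model of~\cite{WZL14}, with off-peak price $B^n$, on-peak price $B^d$ and charging rate $c$, the thresholds for green, off-peak and on-peak capacity are
\begin{equation}\label{eq:three}
3-\frac{B^n}{B^d}-\frac{B^d}{c},\qquad 1+\frac{c-B^d}{c-B^n},\qquad 1 .
\end{equation}
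We also bound what a fixed factor achieves on all tariffs (Theorem~\ref{thm:fixed}). Finally, we determine what extra green energy alone does for the bill when machines are unlimited (Theorem~\ref{thm:bill}).


\subsection{Problem formulation}

\paragraph*{Machine resources and costs}
Time is divided into finitely many slots. A \emph{cell} is one machine in one slot, and it can run one job. A \emph{tariff} is a list
\[
0=c_0<c_1<\dots<c_{K-1}<c_K=c,
\]
where $c$ is the revenue per job and the other numbers are energy prices per cell. Slot $t$ has $m_i(t)$ cells of price $c_i$, for $0\le i<K$. We write $c(s)$ for the price of a cell $s$. In~\cite{WZL14}, $K=3$ and there are $M$ machines. A slot with $g(t)$ units of green energy has $\min\{g(t),M\}$ free cells, and its other cells cost $B^n$ or $B^d$ according to the hour.

\paragraph*{Jobs}
A job $j$ needs one cell in its window $[r_j,d_j]$, and it is revealed at the start of slot $r_j$. The windows are arbitrary. Jobs are \emph{deferrable}: in each slot the scheduler chooses which waiting jobs to run, and it may discard jobs. A job run in cell $s$ earns $c-c(s)$, and a job that is not run earns nothing.

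\paragraph*{Forecast}
Our algorithms know the tariff, and they know the supply $m_i(t)$ up to the latest deadline of any released job. This plays the role of the scheduling window in~\cite{Goiri11,WZL14}. The lower bounds in our three theorems hold even if the whole supply is known at the start.

\paragraph*{Extra capacity}
An online algorithm with \emph{factors} $\alpha_0,\dots,\alpha_{K-1}$ may use $\lceil\alpha_i m_i(t)\rceil$ cells of price $c_i$ in slot $t$. It is compared with $\OPT$, the largest offline net profit on the original supply. If every $\alpha_i$ equals $\alpha$, we speak of a \emph{uniform factor}. In the model of~\cite{WZL14}, our results for a uniform factor also hold when it is read as $\lceil\alpha M\rceil$ machines and $\lceil\alpha g(t)\rceil$ units of green energy. This follows from the last bound in Lemma~\ref{lem:round}, and from the fact that our lower bounds on profit use only one price in each slot.


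\subsection{Related work}

Goiri \emph{et al.}~\cite{Goiri11} built a scheduler that plans against a solar forecast. Wang, Zhang and Li~\cite{WZL14} analyzed First-Fit and Best-Fit, and proposed their mixture Random-Fit. They state a ratio of $1.25$ for identical jobs, arguing on two neighboring slots. That bound does not extend to arbitrary windows. On one all-green machine Random-Fit is First-Fit, and the windows $[1,3],[1,3],[2,2]$ give it ratio $3/2$. The closest question to ours appears in the sequel~\cite{WZYL15}, which states a lower bound for algorithms that receive more green energy only. We know of no earlier result on the capacity needed to match the optimal net profit.

Comparing a better-equipped online algorithm with the optimum is the resource augmentation approach of Kalyanasundaram and Pruhs~\cite{KP00a}. When values belong to jobs rather than to hours, Koo \emph{et al.}~\cite{Koo02} match the optimum with a number of processors logarithmic in the spread of the value densities. For weighted unit jobs, Je\.zabek~\cite{Jez09} shows that no constant speed suffices for all weights. These results do not treat time-varying prices.

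Our problem is also a vertex-weighted matching problem, with the cells as offline vertices. The algorithm of Aggarwal \emph{et al.}~\cite{AGKM11} therefore has ratio $e/(e-1)\approx1.582$. This is the best published guarantee that we know for arbitrary windows and tariffs. For unweighted matching with large capacities, a factor $\alpha$ gives ratio $1/(1-e^{-\alpha})$~\cite{KP00b}, which never reaches $1$. Feng \emph{et al.}~\cite{FTWW26} show that interval neighborhoods do not improve on $e/(e-1)$ when assignments are irrevocable. Abels \emph{et al.}~\cite{AAB24} allow reassignment over time, without prices.

Several of our ingredients are borrowed. A sum of the same form as $\Delta_0$ governs the booking limits of Ball and Queyranne~\cite{BQ09}, who sell a single resource to customers with different fares. Splitting the gain of a match between its two ends, and accounting one weight level at a time, are standard in online matching~\cite{DJK13,DHKMY13}. Our rounding is systematic sampling~\cite{Madow49}. What we add is a family of simulated schedulers, each confined to a band of prices. It lets us account for a job at its release, before we know when or at what price it will run.


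\section{Algorithms}

\begin{definition}
An online algorithm with given factors is \emph{$\rho$-competitive} if
$\rho\cdot\mathbb E[\text{net profit}]\ge\OPT-\delta$
on every input fixed in advance. The constant $\delta$ may depend on the tariff, the factors and the number of machines.
\end{definition}

All our algorithms have $\delta=0$, and all our lower bounds allow any $\delta$. The lower bounds are proved in the appendices.


\subsection{Limits of First-Fit, Best-Fit and Random-Fit}

The three algorithms of~\cite{WZL14} fix a job's slot when the job is released. No amount of capacity makes such an algorithm optimal. The forecast is equally necessary.

\begin{proposition}\label{prop:need}
No finite factors make a randomized algorithm $1$-competitive in either of these cases:
\begin{enumerate}
\item[(a)] it must reject each job or fix its slot at release, even if all cells are green;
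\item[(b)] in the three-price model, it learns $g(t)$ only in slot $t$.
\end{enumerate}
\end{proposition}


\subsection{A randomized algorithm Band-Fit}

For a set $S$ of cells, let $\EDF(S)$ be the following deterministic scheduler. Jobs are offered to it one at a time, at their release. It \emph{accepts} a job if that job and all waiting accepted jobs fit into the remaining cells of $S$. In each cell of $S$ it runs a waiting accepted job of earliest deadline, if there is one. Cells are processed in one fixed order that is consistent with time.

Band-Fit simulates many copies of this scheduler on the \emph{original} supply. Its parameter is a bounded measurable function $a(c_i,\theta)\ge0$, defined for $c_i\le\theta<c$. There is one copy for every point of
\[
\Omega=\{(\theta,u):\ 0\le\theta<c,\ \ 0\le u<a(c_i,\theta)\text{ for some }c_i\le\theta\}.
\]
The copy $(\theta,u)$ has \emph{level} $\theta$ and runs $\EDF(S_{\theta,u})$, where
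\[
S_\theta=\{s:c(s)\le\theta\},\qquad
S_{\theta,u}=\{s\in S_\theta: u<a(c(s),\theta)\}.
\]
In our applications $a$ increases with the price, so each copy sees a band of consecutive prices. We write $|E|$ for the area of a set $E$ of copies. A job is spread over copies of total area at most $1$, starting from the lowest levels.

\begin{algorithm}[ht]
\caption{Band-Fit, in slot $t$}
\begin{algorithmic}[1]
\FOR{each job $j$ released in slot $t$, in turn}
\STATE Let $A_j(z)$ be the set of copies of level below $z$ that would accept $j$.
\STATE Let $\theta_j$ be the least $z$ with $|A_j(z)|=1$, or $c$ if there is none.
\STATE Offer $j$ to all copies of level below $\theta_j$, and put $E_j=A_j(\theta_j)$.
\ENDFOR
\STATE Let every copy process its cells in slot $t$.
\STATE For $i<K$, let $f_i(t)$ be the integral, over all copies, of the number of busy cells of price $c_i$ in slot $t$.
\STATE Let $f_K(t)=\sum_{j:\,r_j=t}(1-|E_j|)$ be the discarded mass.
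\STATE Round these loads and run actual jobs as in Lemma~\ref{lem:round}.
\end{algorithmic}
\end{algorithm}

A copy's behavior depends only on its cells and on the jobs offered to it, and there are finitely many possibilities for both. Hence all the sets above are measurable. The function $|A_j(z)|$ is continuous and starts at $0$. So $|E_j|\le1$, with equality whenever $\theta_j<c$.

\begin{theorem}\label{thm:main}
Fix a tariff. For deferrable unit jobs with a forecast, a randomized algorithm with factors $\alpha_0,\dots,\alpha_{K-1}$ can be $1$-competitive on all supplies if and only if
\[
\alpha_i\ \ge\ \Delta_i:=\sum_{k=i}^{K-1}\frac{c_{k+1}-c_k}{c_{k+1}-c_i}
\qquad\text{for every }i<K.
\]
If some $\alpha_i<\Delta_i$, then for every sufficiently large $M$ no algorithm is $1$-competitive, even on $M$ machines with a single price in each slot.
\end{theorem}

The proof needs some notation and three lemmas. Let $\nu(J,S)$ be the largest number of jobs of $J$ that can be run in the cells $S$. We use two classical facts.
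\begin{itemize}
\item If a set of unit jobs can be completed in given cells, then earliest-deadline-first completes it~\cite{Glover67}.
\item With either argument fixed, $\nu$ is the rank function of a matroid in the other argument~\cite{EF65}. In particular, an element that raises the rank of a set also raises the rank of each of its subsets.
\end{itemize}

\begin{lemma}\label{lem:edf}
Offer the jobs of $J$ to $\EDF(S)$, and let $U(J,S)$ be the set of cells that it keeps busy.
\begin{enumerate}
\item[(a)] A job is accepted if and only if it raises the rank $\nu(\cdot,S)$ of the set of jobs offered before it. All accepted jobs are completed, so $|U(J,S)|=\nu(J,S)$.
\item[(b)] If $S'\subseteq S$, then $U(J,S)\cap S'\subseteq U(J,S')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A$ be the set of jobs accepted before $j$. If $j$ is accepted, then $A\cup\{j\}$ can be completed. Conversely, if $A\cup\{j\}$ can be completed, then earliest-deadline-first completes it. That run agrees with the actual run before slot $r_j$, so $j$ passes the acceptance test. Thus acceptance is the greedy algorithm in the matroid on jobs, which proves the first claim. The actual run is earliest-deadline-first on the final accepted set, so it completes that set.

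(b) Let $P$ be an initial segment of $S$ in the order of cells. We claim that
\begin{equation}\label{eq:prefix}
|U(J,S)\cap P|=\nu(J,P).
\end{equation}
The inequality $\le$ is clear, and so is equality when $P$ has no idle cell. Otherwise let $s^*$ be the last idle cell of $P$, and let $J^*$ be the set of jobs offered before $s^*$ is processed. No accepted job is waiting at $s^*$. By (a), exactly $\nu(J^*,S)$ cells before $s^*$ are busy. Only jobs of $J^*$ can use cells up to $s^*$, so no schedule fills more of these cells. All later cells of $P$ are busy. This proves~\eqref{eq:prefix}.

By~\eqref{eq:prefix}, a cell $s$ is busy exactly when it raises the rank $\nu(J,\cdot)$ of its predecessors in $S$. If it does so and $s\in S'$, then it also raises the rank of its predecessors in $S'$.
\end{proof}

A \emph{fractional schedule} spreads one unit of mass for each job $j$ over pairs $(t,i)$ with $t\in[r_j,d_j]$ and $0\le i\le K$. Class $K$ stands for discarding. The load $f_i(t)$ is the total mass on $(t,i)$. By Lemma~\ref{lem:edf}(a), the loads computed by Band-Fit come from a fractional schedule.

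\begin{lemma}\label{lem:round}
Suppose that the loads $f_i(t)$ of a fractional schedule are known in slot $t$. Then a randomized online algorithm can assign every job to a pair in its window so that the number $N_i(t)$ of jobs assigned to $(t,i)$ satisfies
\[
\mathbb E\,N_i(t)=f_i(t),\qquad
N_i(t)\le\lceil f_i(t)\rceil,\qquad
\sum_{i<K}N_i(t)\le\Big\lceil\sum_{i<K}f_i(t)\Big\rceil .
\]
\end{lemma}

\begin{proof}
Draw $\omega$ uniformly from $[0,1)$, once. Order the pairs by $t$ and then by $i$. If $F$ is the total load before $(t,i)$, give this pair
\[
N_i(t)=\lfloor F+f_i(t)+\omega\rfloor-\lfloor F+\omega\rfloor
\]
tickets. This number has mean $f_i(t)$. By telescoping, any run of consecutive pairs receives its total load rounded up or down. This gives the two upper bounds. It also shows that there are exactly as many tickets as jobs.

The number of jobs whose windows lie in a time interval is an integer no larger than the load of that interval. It is therefore no larger than the number of tickets there. Any union of windows is a union of disjoint intervals, so Hall's theorem matches all jobs to tickets. Earliest-deadline-first, applied online to the tickets, therefore assigns every job and uses every ticket.
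\end{proof}

To analyze Band-Fit, we let a job pay an internal price $\pi(\theta,u)$ to the copy that accepts it. The job keeps $c-\pi$, which is known at its release. The cell $s$ that later runs it keeps $\pi-c(s)$.

\begin{lemma}\label{lem:master}
Let $\gamma>0$, and let $\pi$ be a measurable function on $\Omega$ with $\theta\le\pi(\theta,u)\le c$. Assume that
\begin{enumerate}
\item[(C)] $\displaystyle\int_0^{a(c_i,\theta)}\big(\pi(\theta,u)-c_i\big)\,du\ge\gamma$ whenever $c_i\le\theta<c$;
\item[(J)] $\displaystyle\int_E(c-\pi)\ge\gamma(c-z)$ whenever $z<c$ and $E$ is a set of copies of area $1$ with levels below $z$.
\end{enumerate}
Then Band-Fit runs with factors $\alpha_i=\int_{c_i}^c a(c_i,\theta)\,d\theta$, and its expected net profit is at least $\gamma\cdot\OPT$.
\end{lemma}

\begin{proof}
A cell of price $c_i$ belongs to copies of total area $\alpha_i$. Hence $f_i(t)\le\alpha_im_i(t)$, and Lemma~\ref{lem:round} gives the claim about the factors.

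All copies of level $\theta$ are offered the same jobs, namely $J_\theta=\{j:\theta_j>\theta\}$. By Lemma~\ref{lem:round}, the expected net profit equals
\begin{equation}\label{eq:split}
\sum_j\int_{E_j}(c-\pi)\ +\ \iint_\Omega\ \sum_{s\in U(J_\theta,S_{\theta,u})}\big(\pi(\theta,u)-c(s)\big)\,du\,d\theta .
\end{equation}
The term of job $j$ is at least $\gamma(c-\theta_j)$. This is (J) if $\theta_j<c$, and it follows from $\pi\le c$ if $\theta_j=c$.

In the double integral every summand is nonnegative, since $c(s)\le\theta\le\pi$. Fix $\theta$. By Lemma~\ref{lem:edf}(b), a cell $s\in U(J_\theta,S_\theta)$ is busy in every copy $(\theta,u)$ with $u<a(c(s),\theta)$. By (C), it contributes at least $\gamma$ to the integral over $u$. There are $\nu(J_\theta,S_\theta)$ such cells. So~\eqref{eq:split} is at least $\gamma$ times
\begin{equation}\label{eq:dual}
\sum_j(c-\theta_j)+\int_0^c\nu(J_\theta,S_\theta)\,d\theta .
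\end{equation}

Let $R(\theta)$ be the number of jobs that an optimal offline schedule runs in $S_\theta$. Then $\OPT=\int_0^cR(\theta)\,d\theta$. Moreover,
\[
R(\theta)\le\#\{j:\theta_j\le\theta\}+\nu(J_\theta,S_\theta).
\]
Integrating shows that $\OPT$ is at most~\eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $c_k\le\theta<c_{k+1}$ and $i\le k$, put
\[
a(c_i,\theta)=\frac1{c_{k+1}-c_i},\qquad \pi(\theta,u)=c_{k+1},\qquad\gamma=1 .
\]
Condition (C) holds with equality, and $\int_{c_i}^ca(c_i,\theta)\,d\theta=\Delta_i$.

For (J), let $c_k\le z<c_{k+1}$. The copies with levels in $[c_k,z)$ have area $(z-c_k)/(c_{k+1}-c_k)$ and internal price $c_{k+1}$. All copies of lower level have internal price at most $c_k$. Since $|E|=1$,
\[
\int_E\pi\ \le\ c_k+(c_{k+1}-c_k)\,\frac{z-c_k}{c_{k+1}-c_k}\ =\ z .
\]
This is (J), so Lemma~\ref{lem:master} proves sufficiency. Necessity is proved in Appendix~\ref{app:lower}.
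\end{proof}

With this choice of $a$, the simulation is finite. The prices and the numbers $\theta_j$ cut the levels into at most $K+|J|$ intervals, where $J$ is the set of released jobs. Each interval has at most $K$ different bands. Band-Fit therefore needs polynomially many arithmetic operations and one random number.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, the smallest uniform factor that permits ratio $1$ is $\max_i\Delta_i$. The smallest uniform factor that does so for every tariff with $K$ energy prices is $K$.
\end{corollary}

\begin{proof}
The first claim is immediate. Each term of $\Delta_i$ is at most $1$, so $\Delta_i\le K$. Also, $\Delta_0$ tends to $K$ as all the ratios $c_k/c_{k+1}$ tend to $0$.
\end{proof}


\subsection{A fixed factor for all tariffs}

By the corollary, no fixed factor gives ratio $1$ on all tariffs. The remaining loss, however, falls exponentially with the factor. For $\kappa>1$ define
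\[
\lambda=\frac{\kappa\ln\kappa-\kappa+1}{(\kappa-1)^2},\qquad
\xi_0=\kappa^{-1/(\kappa-1)},\qquad
\alpha(\kappa)=\frac{\kappa\lambda}{1-\lambda},\qquad
\rho(\kappa)=\frac{1-\lambda}{\xi_0}.
\]
At $\kappa=1$ we take the limits $\lambda=1/2$ and $\xi_0=1/e$.

\begin{theorem}\label{thm:fixed}
Consider deferrable unit jobs with a forecast.
\begin{enumerate}
\item[(a)] For every $\kappa\ge1$ and every tariff, Band-Fit with a suitable function $a$ is $\rho(\kappa)$-competitive with uniform factor $\alpha(\kappa)$. In particular, it is $e/2$-competitive with no extra capacity. As the factor $\alpha$ grows, this guarantee is $1+(1+o(1))\,e^{-\alpha-1}$.
\item[(b)] For every $\alpha\ge1$ there is a tariff on which no randomized algorithm with uniform factor $\alpha$ is $(1+e^{-\alpha}/16)$-competitive on all supplies.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is proved in Appendix~\ref{app:lower}. For (a), let $\psi(\xi)=\xi\int_\xi^1w^{\kappa-2}\,dw$ on $[\xi_0,1]$. Direct computation gives
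\[
\psi-\xi\psi'=\xi^\kappa,\qquad \psi''=-\kappa\xi^{\kappa-2},\qquad
\psi(1)=0,\qquad\psi'(\xi_0)=0,\qquad\psi_0:=\psi(\xi_0)=\xi_0/\kappa,
\]
and
\begin{equation}\label{eq:I}
\frac1{\psi_0}\int_{\xi_0}^1\frac{\psi(\xi)}{\xi^2}\,d\xi=\frac{\lambda}{\xi_0}.
\end{equation}
The function $\tau=-\psi'/\xi^\kappa$ has derivative $\kappa\psi/\xi^{\kappa+2}$. So it increases from $0$ to $1$ on $[\xi_0,1]$.

Put $\gamma=1/\rho(\kappa)$. For a level $\theta$ and a price $c_i\le\theta$, write $L=c-\theta$ and $v=c-c_i$. Let $\xi^*$ solve $\tau(\xi^*)=L/v$. Define
\[
a(c_i,\theta)=\frac{-\gamma\psi'(\xi^*)}{\psi_0L}=\frac{\gamma(\xi^*)^\kappa}{\psi_0v}.
\]
The second expression shows that $a$ is bounded. Every copy $(\theta,u)$ has $u=-\gamma\psi'(\xi)/(\psi_0L)$ for a unique $\xi\in[\xi_0,1]$. We give it the internal price $\pi=c-L\xi$, which lies in $[\theta,c]$. In the coordinates $(L,\xi)$ the area element is $-\gamma\psi''(\xi)\,d\xi\,dL/(\psi_0L)$.

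\paragraph{The factor}
Substituting $L=v\,\tau(\xi^*)$ and using~\eqref{eq:I}, we get
\[
\int_{c_i}^ca(c_i,\theta)\,d\theta
=\frac\gamma{\psi_0}\int_{\xi_0}^1\xi^\kappa\tau'(\xi)\,d\xi
=\frac{\gamma\kappa\lambda}{\xi_0}=\alpha(\kappa).
\]

\paragraph{Condition (C)}
The integral in (C) equals
\[
-\frac\gamma{\psi_0}\int_{\xi_0}^{\xi^*}\Big(\frac vL-\xi\Big)\psi''(\xi)\,d\xi
=-\frac\gamma{\psi_0}\Big[\psi+\Big(\frac vL-\xi\Big)\psi'\Big]_{\xi_0}^{\xi^*}.
\]
The bracketed function is $\xi^\kappa(1-\tau v/L)$. It equals $0$ at $\xi^*$ and $\psi_0$ at $\xi_0$. So the integral is $\gamma$.

\paragraph{Condition (J)}
Put $y=c-z$. All copies in $E$ have $L>y$, and $|E|=1$. Hence
\[
y-\int_E(c-\pi)=\int_E(y-L\xi)
\le-\frac\gamma{\psi_0}\int_{\xi_0}^1\psi''(\xi)\int_y^{y/\xi}\frac{y-L\xi}{L}\,dL\,d\xi
=-\frac{\gamma y}{\psi_0}\int_{\xi_0}^1\psi''(\xi)\,(\xi-1-\ln\xi)\,d\xi .
\]
Integrating by parts twice and using~\eqref{eq:I}, the right side equals
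\[
\gamma y\Big(\frac1{\xi_0}-1-\frac\lambda{\xi_0}\Big)=\gamma y\,(\rho(\kappa)-1)=(1-\gamma)\,y .
\]
This is (J), and Lemma~\ref{lem:master} applies.

Finally, $\alpha(1)=1$ and $\rho(1)=e/2$. As $\kappa\to\infty$,
\[
\lambda=\frac{\ln\kappa-1}\kappa+O\Big(\frac{\ln\kappa}{\kappa^2}\Big),\qquad
\frac1{\xi_0}=1+\frac{\ln\kappa}\kappa+O\Big(\frac{\ln^2\kappa}{\kappa^2}\Big).
\]
Thus $\alpha(\kappa)=\ln\kappa-1+o(1)$ and $\rho(\kappa)=1+(1+o(1))/\kappa$. By continuity, every $\alpha\ge1$ equals $\alpha(\kappa)$ for some $\kappa$.
\end{proof}


\subsection{Extra green energy and the electricity bill}

In a lightly loaded data center, machines are never the bottleneck and the natural objective is the bill. In the \emph{bill model}, machines and brown energy are unlimited, and every job must be completed. Slot $t$ has $g(t)$ green cells and a brown price from the list $c_1<\dots<c_K$. Here $c_K$ is just the highest brown price, and $c_0=0$ as before. The online algorithm has $\lceil\alpha g(t)\rceil$ green cells. It is $\rho$-competitive if its expected bill is at most $\rho$ times the optimal bill on the original supply, plus a constant.

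For $\rho\ge1$ define
\[
\Lambda(\rho)=\max\ \sum_{k=1}^n\Big(1-\rho\,\frac{b_{k-1}}{b_k}\Big),
\]
where the maximum is over all chains $0=b_0<b_1<\dots<b_n$ of prices.

\begin{theorem}\label{thm:bill}
In the bill model with deferrable unit jobs and a forecast, a $\rho$-competitive randomized algorithm with green factor $\alpha$ exists if and only if $\alpha\ge\Lambda(\rho)$.
\end{theorem}

\begin{proof}
Necessity is proved in Appendix~\ref{app:lower}. For sufficiency, let $D_l$ be the same maximum over chains with $b_n\le c_l$. Then $0=D_0\le\dots\le D_K=\Lambda(\rho)$. Appending $c_l$ to a best chain for $D_i$ shows that
\begin{equation}\label{eq:D}
D_l-D_i\ge1-\rho\,c_i/c_l\qquad(i<l).
\end{equation}
This also holds for $i=l\ge1$, because $\rho\ge1$.

Let $G$ be the set of original green cells, and let $\beta_j$ be the lowest brown price in the window of job $j$. For $0\le k<K$, simulate a copy of $\EDF(G)$ with weight $D_{k+1}-D_k$, and offer it the jobs $J_k=\{j:\beta_j>c_k\}$.

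A job $j$ with $\beta_j=c_l$ is offered to copies $0,\dots,l-1$. The sets $J_k$ shrink as $k$ grows. By Lemma~\ref{lem:edf}(a), the copies that accept $j$ are therefore those with $i(j)\le k<l$, for some $i(j)\le l$. Spread a mass $\min\{1,D_l-D_{i(j)}\}$ of $j$ over these copies, giving none more than its weight. Each part is run when its copy runs $j$. Place the remaining mass in a slot of the window with brown price $\beta_j$.

The green load of slot $t$ is at most $\Lambda(\rho)g(t)$. By~\eqref{eq:D}, job $j$ costs at most $\rho\,c_{i(j)}$. We have $i(j)>k$ exactly when copy $k$ is offered $j$ and rejects it. Hence
\[
\sum_jc_{i(j)}=\sum_{k<K}(c_{k+1}-c_k)\big(|J_k|-\nu(J_k,G)\big).
\]
In any offline schedule, at least $|J_k|-\nu(J_k,G)$ jobs pay more than $c_k$. So this sum is at most the optimal bill. Lemma~\ref{lem:round}, with class $K$ now an ordinary brown class, turns the fractional schedule into a randomized one with the same expected bill.
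\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:bill}, let $\alpha\ge1$ and $Q>1$. The best ratio achievable on every tariff with $c_K/c_1\le Q$ is
\[
\max\Big\{1,\ \sup_{r=1,2,\dots}\Big(1-\frac{\alpha-1}{r}\Big)Q^{1/r}\Big\}.
\]
For fixed $\alpha$ and $Q\to\infty$, this is $\Theta(Q^{1/\lfloor\alpha\rfloor})$.
\end{corollary}

\begin{proof}
A chain with one brown price has value $1$. By the inequality of arithmetic and geometric means, a chain with $r+1\ge2$ brown prices has value at most $1+r(1-\rho\,Q^{-1/r})$. Geometric prices attain this value. Requiring it to be at most $\alpha$ for all $r$ gives the formula. The least $r$ with a positive coefficient is $\lfloor\alpha\rfloor$.
\end{proof}


\section{Performance Evaluation}

We evaluate our formulas for the data center of~\cite{WZL14}. The entries of Table~\ref{tab:numbers} are worst-case guarantees, not simulation results. A machine draws $140$\,W and earns \$0.022 per hour. Brown energy costs \$0.08 per kWh off-peak and \$0.13 per kWh on-peak. Per machine-hour, this gives
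\[
(c_0,c_1,c_2,c_3)=(0,\ 0.0112,\ 0.0182,\ 0.022).
\]
The thresholds~\eqref{eq:three} are $1.5573\ldots$, $1.3518\ldots$ and $1$. In the bill model with the same two brown prices, $\Lambda(\rho)=\max\{1,\,2-8\rho/13\}$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|l|}\hline
objective & resource multiplied & factor & ratio & status\\ \hline\hline
net profit & none & $1$ & $e/2\approx1.359$ & upper bound for every tariff\\ \hline
net profit & machines and green energy & $1.5573\ldots$ & $1$ & factor is optimal\\ \hline
bill & none & $1$ & $1.625$ & ratio is optimal\\ \hline
bill & green energy & $1.2$ & $1.3$ & ratio is optimal\\ \hline
bill & green energy & $18/13\approx1.385$ & $1$ & factor is optimal\\ \hline
\end{tabular}
\caption{Guarantees for deferrable unit jobs with a forecast.}
\label{tab:numbers}
\end{table}

The inputs that force the factor $1.5573\ldots$ need only three consecutive slots: one off-peak, one on-peak without green energy, and one fully green. This pattern can occur on a morning when the sky clears just after the on-peak period begins.


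\section{Conclusions}

For deferrable unit jobs with an energy forecast, a finite amount of extra capacity replaces all knowledge of future jobs, and we have determined that amount for every tariff. Both deferral and the forecast are needed. With unlimited machines, we have determined the whole trade-off between green energy and the bill.

For net profit below the thresholds, we have determined the order $e^{-\alpha}$ of the loss on the worst tariff, but not its constant. Our proofs do not give the thresholds for deterministic algorithms, and they do not cover jobs that occupy several slots or several machines.


\begin{thebibliography}{99}

\bibitem{AAB24} A.~Abels, M.~Anapolska, and C.~B\"using. Interval-constrained bipartite matching over time. arXiv:2402.18469, 2024.

\bibitem{AGKM11} G.~Aggarwal, G.~Goel, C.~Karande, and A.~Mehta. Online vertex-weighted bipartite matching and single-bid budgeted allocations. In \emph{SODA}, 2011.

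\bibitem{ANR95} Y.~Azar, J.~Naor, and R.~Rom. The competitiveness of on-line assignments. \emph{Journal of Algorithms}, 18, 1995.

\bibitem{BQ09} M.~O. Ball and M.~Queyranne. Toward robust revenue management: Competitive analysis of online booking. \emph{Operations Research}, 57, 2009.

\bibitem{DHKMY13} N.~R. Devanur, Z.~Huang, N.~Korula, V.~Mirrokni, and Q.~Yan. Whole-page optimization and submodular welfare maximization with online bidders. In \emph{EC}, 2013.

\bibitem{DJK13} N.~R. Devanur, K.~Jain, and R.~D. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. In \emph{SODA}, 2013.

\bibitem{EF65} J.~Edmonds and D.~R. Fulkerson. Transversals and matroid partition. \emph{Journal of Research of the National Bureau of Standards}, 69B, 1965.

\bibitem{FTWW26} Y.~Feng, Z.~G. Tang, K.~Wang, and X.~Wu. Online matching in convex bipartite graphs. arXiv:2609.05057, 2026.

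\bibitem{Glover67} F.~Glover. Maximum matching in a convex bipartite graph. \emph{Naval Research Logistics Quarterly}, 14, 1967.

\bibitem{Goiri11} \'I.~Goiri \emph{et al.} GreenSlot: Scheduling energy consumption in green datacenters. In \emph{SC}, 2011.

\bibitem{Jez09} J.~Je\.zabek. Increasing machine speed in on-line scheduling of weighted unit-length jobs in slotted time. In \emph{SOFSEM}, 2009.

\bibitem{KP00a} B.~Kalyanasundaram and K.~Pruhs. Speed is as powerful as clairvoyance. \emph{Journal of the ACM}, 47, 2000.

\bibitem{KP00b} B.~Kalyanasundaram and K.~Pruhs. An optimal deterministic algorithm for online $b$-matching. \emph{Theoretical Computer Science}, 233, 2000.

\bibitem{Koo02} C.-Y. Koo, T.-W. Lam, T.-W. Ngan, and K.-K. To. Extra processors versus future information in optimal deadline scheduling. In \emph{SPAA}, 2002.

\bibitem{Madow49} W.~G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20, 1949.

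\bibitem{WZL14} H.~Wang, J.~X. Zhang, and F.~Li. On time-sensitive revenue management and energy scheduling in green data centers. arXiv:1404.4865, 2014.

\bibitem{WZYL15} H.~Wang, J.~X. Zhang, B.~Yang, and F.~Li. Randomization improving online time-sensitive revenue maximization for green data centers. arXiv:1509.03699, 2015.

\end{thebibliography}


\appendix

\section{Lower Bounds on the Extra Capacity}\label{app:lower}

The three lower bounds use one construction. We charge a cost of $c$ for a discarded job, so that net profit is $c$ times the number of jobs, minus the total cost.

Fix prices $b_0<b_1<\dots<b_n$. A \emph{block} has $n$ slots. For $k<n$, slot $k$ has $M$ cells of price $b_k$. Slot $n$ has $M$ cells of price $b_0$. A job that uses none of these cells costs $b_n$. In the profit model, $b_n=c$ and such a job is discarded. In the bill model, $b_n$ is the brown price of slot $n$. We give the online algorithm $\lceil\alpha M\rceil$ cells of price $b_0$ in slot $n$, and unlimited capacity in the earlier slots.

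Batch $k$ consists of $M$ jobs with window $[k,n]$. For $1\le h\le n$, the input $I_h$ consists of batches $1,\dots,h$. An offline schedule can run batch $h$ in slot $n$ and every earlier batch at its release. Its cost is
\begin{equation}\label{eq:off}
M(b_0+b_1+\dots+b_{h-1}).
\end{equation}

\begin{lemma}\label{lem:stair}
Give each job of batch $k$ a budget $y_k$, and suppose that
\[
\alpha<\sigma:=\sum_{k=1}^n\frac{b_k-y_k}{b_k-b_0}.
\]
For every $M>1/(\sigma-\alpha)$ there is an $\eta>0$ with the following property. For every randomized online algorithm and every $N$, there is a sequence of $N$ blocks, each carrying one of the inputs $I_h$, on which the expected cost exceeds the total budget by at least $N\eta$.
\end{lemma}

\begin{proof}
Consider one block with input $I_n$. For $k<n$, let $Mx_k$ be the expected number of jobs run in slot $k$. Let $Mx_n$ be the expected number of jobs that cost $b_n$. All other jobs use the cheap cells of slot $n$, so
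\[
x_1+\dots+x_n\ge n-\alpha-1/M .
\]
The algorithm cannot distinguish $I_h$ from $I_n$ during slots $1,\dots,h$, and every job costs at least $b_0$. Its expected cost on $I_h$ therefore exceeds the budget by at least $MX_h$, where
\[
X_h=\sum_{k\le h}\big(x_k(b_k-b_0)-(y_k-b_0)\big).
\]
Put $w_k=1/(b_k-b_0)$ for $1\le k\le n$, and $w_{n+1}=0$. Summation by parts gives
\[
\sum_{h=1}^n(w_h-w_{h+1})X_h=\sum_{k=1}^n\big(x_k-w_k(y_k-b_0)\big)\ge\sigma-\alpha-1/M>0 .
\]
The coefficients on the left are positive and sum to $w_1$. Hence some $h$ has
\[
MX_h\ge\eta:=M(\sigma-\alpha-1/M)/w_1 .
\]

Now fix the supply of $N$ blocks and choose their inputs in order. Once the earlier inputs are fixed, the algorithm acts on the next block as a randomized online algorithm, and the argument above applies. Each choice depends only on expectations, so the adversary is oblivious.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
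Suppose that $\alpha_i<\Delta_i$. Take $n=K-i$, $b_k=c_{i+k}$ and $y_k=b_{k-1}$. Then $\sigma=\Delta_i$. By~\eqref{eq:off}, the total budget is the cost of an offline schedule. Lemma~\ref{lem:stair} gives inputs with expected net profit at most $\OPT-N\eta$, for arbitrarily large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
Let $n=\lceil e^{\alpha/2+1.1}\rceil$, which is at most $4e^{\alpha/2}$. Let $\varepsilon=1/n^2$, so that $\varepsilon\ge e^{-\alpha}/16$. Use the tariff $c_k=b_k=\varepsilon k^2$ for $0\le k\le n$, which has $c=1$. Take $y_k=b_{k-1}+\varepsilon$. Then
\[
\sigma=\sum_{k=1}^n\frac{2k-2}{k^2}>2(\ln n+0.577)-3.29>2\ln n-2.2\ge\alpha .
\]
On the input given by Lemma~\ref{lem:stair}, let $P$ be the net profit of the offline schedule in~\eqref{eq:off}. There are at least $P$ jobs, and the total budget exceeds that schedule's cost by $\varepsilon$ per job. So the expected online profit is at most
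\[
(1-\varepsilon)P-N\eta\ \le\ \frac{\OPT}{1+\varepsilon}-N\eta .
\]
Since $N$ is arbitrary, the algorithm is not $(1+\varepsilon)$-competitive.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:bill}]
Take a chain that attains $\Lambda(\rho)$, and let $y_k=\rho\,b_{k-1}$. Then $\sigma=\Lambda(\rho)$. By~\eqref{eq:off}, the total budget is at least $\rho$ times the optimal bill. If $\alpha<\Lambda(\rho)$, Lemma~\ref{lem:stair} makes the excess over this amount arbitrarily large.
\end{proof}


\section{Why Deferral and a Forecast Are Needed}

\begin{proof}[Proof of Proposition~\ref{prop:need}]
In each case we give a block on which the algorithm loses a fixed positive amount in expectation. Repeating the block then defeats any additive constant.

(a) We use a halving argument in the style of~\cite{ANR95}. Each slot has one green cell offline and $A$ green cells online. Start with an interval $W_0$ of $2^H-1$ slots. In round $r=0,\dots,4A$, write $|W_r|=2w+1$. We take $H$ so large that $w\ge2(A+1)$ in every round. In the first slot of $W_r$, release $w$ jobs with window $W_r$. Split the other $2w$ slots into two halves, and let $W_{r+1}$ be the half with more expected reservations. An offline schedule runs the new jobs in the other half, so it completes all jobs.

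Let $\ell_r$ be the expected number of reservations per slot of $W_r$ before round $r$. If the expected number of rejections in that round is below $1$, then
\[
\ell_{r+1}\ge\frac{(2w+1)\ell_r+w-1-A}{2w}\ge\ell_r+\frac14 .
\]
This cannot hold in all $4A+1$ rounds, because $\ell_{4A+1}\le A$. So the algorithm loses at least one job in expectation.

(b) Release one job with window $[1,2]$. Slot $1$ is off-peak with no green energy, and slot $2$ is on-peak. If the algorithm runs the job in slot $1$ with probability at least $1/2$, supply green energy in slot $2$. It then loses at least $B^n/2$ in expectation. Otherwise supply none, and it loses at least $(B^d-B^n)/2$.
\end{proof}

\end{document}
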